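# A Short Proof of Simple Stability for Optimal Sequential Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a sequential decision strategy can be evaluated from observational data may be investigated by a graphical check that uses one diagram for each decision. Dawid & Didelez (2008) proved that, when every covariate is an ancestor of the outcome under the strategy, this check can succeed only if the problem has the property known as simple stability. Their proof combines two nested inductions with repeated modification of a connecting path. We prove the theorem by examining a single edge of a moral graph. The argument works directly from the definition of graph separation and needs only one of the two original assumptions.

## 1 INTRODUCTION

Suppose that a patient with high blood pressure attends a clinic every month, and that at each visit the medication is chosen in view of the readings so far. We would like to use the clinic's records to compare rules for making this choice. The doctors who produced the records, however, may have acted on signs that they never wrote down. The way a patient's readings develop in the data then need not be the way they would develop under a prescribed rule.

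Two conditions are available to exclude this difficulty. *Simple stability* asks that each new observation, given the observed past, behave in the same way in the data and under the rule. It can be read off one influence diagram. The other condition concerns only the final outcome and requires a separate diagram for each decision. It is due to Pearl & Robins (1995) for unconditional strategies, and was extended to conditional ones by Robins (1997) and Dawid & Didelez (2005). The main theorem of Dawid & Didelez (2008) says that, under assumptions natural to the search for an optimal strategy, the second condition implies the first.

Our contribution is a simpler proof of that theorem. We take all the nodes that can be reached from the regime indicator in at least one of the separate checks, and show that a path in the diagram for simple stability cannot leave this set.

Sections 2 and 3 fix the notation and the two conditions. The theorem is stated in section 4, and its proof is compared with earlier work in sections 5 and 6. The proof itself is in the appendix.

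## 2 GENERAL SET–UP

We use the framework of Dawid & Didelez (2008), with discrete variables. The *observed* variables arise in the order

$$L_1,\ A_1,\ \ldots,\ L_N,\ A_N,\ L_{N+1}=\{Y\}. \tag{1}$$

Here $A_i$ is the $i$th action, $L_i$ is a finite and possibly empty block of variables, and $Y$ is the outcome. By a *covariate* we mean a member of one of $L_1,\ldots,L_{N+1}$, so that $Y$ counts as a covariate. The history up to and including the $i$th action is

$$H_i=L_1\cup\cdots\cup L_i\cup\{A_1,\ldots,A_i\},\qquad H_0=\emptyset .$$

There is also a finite set $\mathbf U$ of unobserved variables.

A strategy $\mathbf s$ chooses each action, possibly at random, on the basis of the earlier observed variables. The regime indicator $\sigma$ equals $\mathbf s$ when the strategy is followed, and $o$ in the observational regime that generated the data.

## 3 IDENTIFIABILITY

### 3.1 SIMPLE STABILITY

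The problem has *simple stability* if

$$L_{k+1}\perp\!\!\!\perp\sigma\mid H_k,\qquad k=0,\ldots,N. \tag{2}$$

This means that $p(l_{k+1}\mid h_k;o)=p(l_{k+1}\mid h_k;\mathbf s)$ for every $h_k$ having positive probability in both regimes. Together with positivity, it allows the distribution of $Y$ under $\mathbf s$ to be computed from the observational distribution by G–recursion (Robins, 1986).

### 3.2 EXTENDED STABILITY

Background knowledge is expressed by an influence diagram $D$. This is a directed acyclic graph on $\sigma$, $\mathbf U$ and the observed variables, with the following properties.

- The node $\sigma$ has no parents, and its children are the actions.
- No directed path leads from an observed node to one that is strictly earlier in (1). Arrows within a block are allowed.
- The parent set of $A_j$ is $\{\sigma\}\cup\mathrm{pa}_o(A_j)\cup\mathrm{pa}_{\mathbf s}(A_j)$, where the last two sets are its parents in the two regimes.

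In each regime the joint distribution is the product of the conditional distributions of the random nodes given their parents. Only the factors for the actions can therefore vary with the regime. This is the graphical form of *extended stability*.

### 3.3 GRAPHICAL CHECKS

We use the moralisation criterion. Every node counts as its own ancestor, and paths may have length zero. The *family* of a node consists of that node and its parents. For a directed acyclic graph $G$ and a set of nodes $X$, the undirected graph $\mathrm{man}_G(X)$ has as its nodes the ancestors of $X$ in $G$. Two distinct nodes are adjacent in it when both belong to the family of one such ancestor. We write $[B\perp\!\!\!\perp\sigma\mid Z]_G$ if every path from $\sigma$ to $B$ in $\mathrm{man}_G(\sigma,Z,B)$ meets $Z$.

The criterion is sound: under the factorisation above, $[B\perp\!\!\!\perp\sigma\mid Z]_D$ implies $B\perp\!\!\!\perp\sigma\mid Z$ (Lauritzen et al., 1990; Dawid, 2002). In particular, (2) follows from

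$$[L_{k+1}\perp\!\!\!\perp\sigma\mid H_k]_D,\qquad k=0,\ldots,N. \tag{3}$$

This standard passage from graphs to distributions, which the original proof also uses, is the only outside result we need.

For $0\le i\le N$, let $D_i$ be the subgraph of $D$ obtained by reducing the parent set of $A_j$ to $\mathrm{pa}_o(A_j)$ when $j<i$, and to $\mathrm{pa}_{\mathbf s}(A_j)$ when $j>i$. Thus $D_0$ describes the strategy itself. For $i\ge1$ the construction gives:

$$A_i\text{ and all non-action nodes have the same parents in }D_i\text{ as in }D. \tag{4}$$

The *graphical check* of Dawid & Didelez (2008, section 4.5) succeeds if

$$[Y\perp\!\!\!\perp\sigma\mid H_i]_{D_i},\qquad i=1,\ldots,N. \tag{5}$$

Under positivity, this too justifies G–recursion.

## 4 IDENTIFIABILITY OF OPTIMAL STRATEGIES

Dawid & Didelez (2008) make two assumptions.

**Assumption 1.** $\mathrm{pa}_{\mathbf s}(A_i)\subseteq\mathrm{pa}_o(A_i)$ for every $i$.

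**Assumption 2.** From every covariate there is a directed path to $Y$ in $D_0$.

**Remark.** In optimising over strategies we let each action depend on the whole observed past. Assumption 2 then holds as soon as each action is an ancestor of $Y$ in $D_0$.

The following is their Theorem 2, except that Assumption 1 is not required.

**Theorem 1.** Under Assumption 2, the graphical check (5) implies the separations (3), and hence simple stability (2).

**Proof:** see appendix.

A reduced version of their running example shows why Assumption 2 is needed. Take $N=2$ and $L_1=\emptyset$, with one unobserved node $U$. Let the observational arrows be $A_1\leftarrow U\to L_2\to A_2\to Y$ and $A_1\to Y$. Then (3) fails for $k=1$, because of the moral path $\sigma - U - L_2$. If the strategy is unconditional, (5) nevertheless holds, but $L_2$ is not an ancestor of $Y$ in $D_0$. If instead the strategy lets $A_2$ depend on $L_2$, Assumption 2 holds. The path now continues through $A_2$ to $Y$, and (5) fails for $i=1$.

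## 5 RELATION TO OTHER APPROACHES

The proof of Dawid & Didelez (2008) has two parts. Their Lemma 1 deduces from (5) that $\sigma$ is separated in $D_i$, given $H_i$, from every later covariate. It does so by appending a directed path to $Y$, and Step 1 of our proof uses the same idea.

Their Lemma 2 does most of the work, transferring these separations to $D$ and to the longer history $H_k$. It proceeds by induction on $k$. Within the induction step, a violating path has some of its moral links expanded and then has its final section replaced. A second, downward induction confines part of this path to the ancestors of ever shorter histories, until a contradiction results.

Our Step 2 takes the place of that lemma with two cases for one edge. It shares with the original the device of following arrows through unobserved nodes to an observed one, which is also familiar from latent projection (Verma & Pearl, 1990). The new element is the use of the union of the reachable sets as the separating set.

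We know of no other proof of the theorem. The survey by Dawid & Didelez (2010, section 8.2.1) refers back to the 2008 paper for it. Tian (2008) treats a different question, reducing the identification of a dynamic plan to that of an ordinary causal effect.

The closest later result known to us is that of Blach Andersen & Zhao (2025, section 4), for mixed graphs. Under an analogue of Assumption 2, they show that a graphical form of sequential ignorability is equivalent to their *dynamic unconfoundedness*. The latter separates one action from later variables, given the state at the time of that action, in a graph where subsequent actions follow the policy. As a statement, it therefore corresponds to the conclusion of Lemma 1 of Dawid & Didelez (2008), from which the passage to (3) has still to be made.

## 6 DISCUSSION

The simplification comes from using Assumption 2 twice. As in the original proof, it lets a path that reaches a covariate continue to the outcome. It also places every covariate in the moral graph of *every* check, so that the edges generated by covariates are common to all the checks. There is then no need to track the times at which these covariates are observed. Any remaining edge is generated by an action, and is dealt with by the check for that action alone.

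Lemma 2 of Dawid & Didelez (2008) is formulated without Assumption 2 and cannot use this observation. We bypass that lemma rather than reprove it.

## APPENDIX

### PROOF OF THEOREM 1

For $1\le i\le N$, let $M_i=\mathrm{man}_{D_i}(\sigma,H_i,Y)$. Let $R_i$ be the set of nodes, including $\sigma$, that can be reached from $\sigma$ in $M_i$ without meeting $H_i$. The check (5) says that $Y\notin R_i$.

**Step 1.** *Every covariate $x$ is a node of $M_i$ and lies outside $R_i$.*

This is immediate if $x\in H_i$. Otherwise $x$ comes after $A_i$. Take a directed path from $x$ to $Y$ in $D_0$. All its observed nodes come after $A_i$, so it avoids $H_i$ and is also a directed path in $D_i$. It therefore lies in $M_i$, and $x\in R_i$ would give $Y\in R_i$. This proves Step 1.

Now fix $k$ and let $M=\mathrm{man}_D(\sigma,H_k,L_{k+1})$. If $k=0$, then $M$ contains no action, so $\sigma$ is isolated and (3) holds. For $k\ge1$, put $R=R_1\cup\cdots\cup R_k$.

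**Step 2.** *If $u\in R$ is adjacent in $M$ to $v\notin H_k$, then $v\in R$.*

The nodes $u$ and $v$ belong to the family, in $D$, of some node $c$ of $M$. Since $\sigma$ has no parents, $c\ne\sigma$ and there is a directed path in $D$ from $c$ to $H_k\cup L_{k+1}$. Let $\pi$ be this path stopped at its first observed node $x$ (possibly $x=c$). By the time order, $x$ is either a covariate or an action $A_j$ with $j\le k$.

(a) *$x$ is a covariate.* Choose $i\le k$ with $u\in R_i$. No node of $\pi$ is an action, so by (4) both $\pi$ and the family of $c$ are unchanged in $D_i$. By Step 1, $x$ is a node of $M_i$, and hence so is its ancestor $c$. Thus $u$ and $v$ are adjacent in $M_i$. As $v\notin H_i$, we get $v\in R_i$.

(b) *$x=A_j$.* The node $v$ differs from $A_j$ and is either $c$ or a parent of $c$. So $\pi$ gives a directed path $v\to\cdots\to w\to A_j$ (possibly $w=v$) that meets $H_j$ only at $A_j$. By (4) this path lies in $D_j$, and hence in $M_j$. Both $\sigma$ and $w$ are parents of $A_j$ in $D_j$, so they are equal or adjacent in $M_j$. Going from $\sigma$ to $w$ and back along the path, we get $v\in R_j$.

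This proves Step 2.

By Step 2, a path in $M$ that starts at $\sigma$ and avoids $H_k$ stays in $R$. By Step 1, $R$ contains no covariate. The path therefore cannot reach $L_{k+1}$, which is (3). $\square$
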